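# Exceptional Times for Conservation of the Hamiltonian in Bolza Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the generalized problem of Bolza, the necessary conditions of Loewen and Rockafellar equate the energy multiplier with the Hamiltonian at almost every time, and at every time if the minimizer is Lipschitzian. We determine how large the exceptional set can be for a normal multiplier of an arbitrary absolutely continuous minimizer. Under their hypotheses (convexity in the velocity, epi-continuity, and a subgradient bound of constant rank), this set has zero Hausdorff measure in dimension 1/2. It has zero measure in dimension 1/3 if the graph of the state constraint has positive reach, and it is empty if that graph is convex or the constraint is inactive. Both dimensions are attained by integrands that depend on the velocity alone. We characterize the exceptional sets exactly for constraints of positive reach, and for arbitrary closed constraints when the rank is allowed to be an integrable function. Among connected, time-independent constraints with $C^1$ boundary, only the convex ones never produce exceptional times.

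**Key words.** Bolza problem, free time, Erdmann condition, state constraints, non-Lipschitz minimizers, Hausdorff dimension, nonsmooth analysis.

**AMS subject classifications.** 49K05, 49K21, 49J52, 28A78

## 1. Overview

This paper concerns the times at which conservation of the Hamiltonian can fail along a solution of

$$\text{(P)}\qquad \text{minimize}\quad l(a,x(a),b,x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt\quad\text{subject to}\quad x(t)\in X(t)\ \ \forall t\in[a,b].$$

Both the interval $[a,b]$ and the absolutely continuous arc $x\colon[a,b]\to\mathbb R^n$ are to be chosen, and $l$ and $L$ may take the value $+\infty$. The Hamiltonian is $H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}$.

Loewen and Rockafellar [10] attach to a normal minimizer $\bar x$ a pair $(h,p)$ of bounded variation, with $h$ constant in autonomous problems, such that

$$h(t)=H(t,\bar x(t),p(t))\quad\text{a.e.}\tag{1.1}$$

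They extend (1.1), in one-sided form, to each time at which the speed does not tend essentially to infinity [10, Prop. 3.5]. Their hypotheses say nothing about the size of the remaining null set, since any arc is optimal when $L\equiv0$ and $l\equiv0$. We ask whether (1.1) really can fail there, and on which sets.

The question does not arise when $H$ is continuous, as it is in the classical theory of bounded controls. With slow growth or unbounded velocity sets, however, $H$ may be merely lower semicontinuous at the boundary of its domain. The later treatments that we know state the law almost everywhere. These include Vinter [13] and Clarke [2] for differential inclusions, Dal Maso and Frankowska [4] for discontinuous autonomous integrands, and Palladino and Vinter [12] for data of bounded variation in time. We know of no estimate for the exceptional set beyond that of [10]. Individual times do matter: a free endpoint condition is a statement about a single one.

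Theorems 1.4 and 1.5 give the answer. Sections 2 and 3 present consequences and the constructions behind Theorem 1.5. The proof of Theorem 1.4 occupies Section 4.

**1.1. Subgradients and Normals.** We write $\partial f$ for the set of limiting proximal subgradients, and $\overline N_S$ for Clarke's normal cone to a closed set $S$. We use one standard criterion: a lower semicontinuous function on an open convex set is Lipschitzian of rank $K$ if all its proximal subgradients have norm at most $K$ [3, Thm. 1.7.3].

**1.2. Hypotheses.** Fix an admissible arc $\bar x$ on a nondegenerate interval $[\bar a,\bar b]$. Write $z=(t,x)$, $\bar z(t)=(t,\bar x(t))$ and $\bar L(t)=L(\bar z(t),\dot{\bar x}(t))$. Let $\Omega$ be the open $\rho$-neighbourhood of the graph of $\bar x$. The following are the hypotheses of [10].

**(H1)** The function $l$ is lower semicontinuous.

**(H2)** For $z\in\Omega$, the function $L(z,\cdot)$ is convex.

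**(H3)** The function $L$ is lower semicontinuous on $\Omega\times\mathbb R^n$. Whenever $L(z,v)$ is finite and $z_k\to z$, some sequence $v_k\to v$ has $L(z_k,v_k)\to L(z,v)$.

**(H4)** There are constants $\delta>0$ and $\kappa\ge1$ such that, for almost every $t$,
$$|\zeta|\le\kappa\,[1+|p|+|H(z,p)|]\qquad\forall(\zeta,p)\in\partial L(z,v)$$
whenever $|z-\bar z(t)|<\rho$, $|v-\dot{\bar x}(t)|<\delta[1+|\dot{\bar x}(t)|]$ and $|L(z,v)-\bar L(t)|<\delta[1+|\bar L(t)|]$.

**(H5)** The set $S=\operatorname{gph}X$ is closed.

We write $(\mathrm{H4})_1$ for the weaker form of (H4) in which the rank $\kappa$ is an integrable function $\kappa(t)\ge1$. Integrable ranks are customary in the fixed-time theory [2, 9].

The shape of the constraint enters through the following condition, where $0\le\alpha\le1$.

**(N$_\alpha$)** For some $c\ge0$, all $t,t'$, and every unit vector $\nu\in\overline N_S(\bar z(t))$,
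$$\langle\nu,\bar z(t')-\bar z(t)\rangle\le c\,|\bar z(t')-\bar z(t)|^{1+\alpha}.$$

Condition (N$_0$) always holds. Condition (N$_\alpha$) holds if $S$ is a domain of class $C^{1,\alpha}$, and (N$_1$) holds if $S$ has positive reach [5, Thm. 4.8]. One can take $c=0$ if $S$ is convex, or if the constraint is *inactive*, meaning that $\bar z(t)\in\operatorname{int}S$ for all $t$.

**1.3. The Defect of a Multiplier.** A *multiplier* is a function $\pi=(-h,p)$ of bounded variation on $[\bar a,\bar b]$ with the following properties.

(a) One has $d\pi=g\,dt+\nu\,d\mu$. Here $\mu$ is a finite nonnegative measure, $\nu(t)$ is a unit vector in $\overline N_S(\bar z(t))$ for $\mu$-almost all $t$, and
$$g(t)\in\operatorname{co}\{\zeta:(\zeta,p(t))\in\partial L(\bar z(t),\dot{\bar x}(t))\}\quad\text{a.e.}$$

(b) $h(t)=H(\bar z(t),p(t))=\langle p(t),\dot{\bar x}(t)\rangle-\bar L(t)$ a.e.

(c) $(-h(\bar a),p(\bar a),h(\bar b),-p(\bar b))\in\partial l(\bar a,\bar x(\bar a),\bar b,\bar x(\bar b))$.

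These are the normal conditions of [10, Thm. 3.1]. That theorem assumes (H1)–(H5) and pointedness of the normal cones to $S$ along $\bar z$. It asserts that a minimizer has either a multiplier or a nonzero *singular pair*. The latter satisfies (a) and (c) with singular subgradients, together with $h=\langle p,\dot{\bar x}\rangle$ a.e.

Define the one-sided defects
$$\Delta^\pm(t)=h(t^\pm)-H(\bar z(t),p(t^\pm)),$$
using only $\Delta^+$ at $\bar a$ and only $\Delta^-$ at $\bar b$. Put
$$\Delta=\max\{\Delta^+,\Delta^-\},\qquad E_\varepsilon=\{t:\Delta(t)\ge\varepsilon\},\qquad E=\{t:\Delta(t)>0\}.$$
We call $E$ the *exceptional set*. Hypothesis (H3) makes $H$ lower semicontinuous. Hence $\Delta^\pm\ge0$ and $\Delta$ is upper semicontinuous. Since $\Delta=0$ a.e., each $E_\varepsilon$ with $\varepsilon>0$ is a compact null set.

For $0<\gamma<1$, call a compact set $K\subset\mathbb R$ *$\gamma$-thin* if it is Lebesgue null and
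$$\sum_I|I|^\gamma<\infty,$$
where $I$ runs over its *gaps*, the bounded components of its complement. For nonempty $K$, this is equivalent to local integrability of $\operatorname{dist}(\cdot,K)^{\gamma-1}$.

A $\gamma$-thin set has Hausdorff measure $\mathcal H^\gamma(K)=0$ (Besicovitch and Taylor [1]). Indeed, deleting finitely many gaps from $\operatorname{co}K$ leaves intervals whose lengths, raised to the power $\gamma$, sum to at most a tail of the series.

**1.4. Theorem.** *Assume* (H2), (H3), $(\mathrm{H4})_1$ *and* (H5), *and let $\pi$ satisfy* 1.3(a)–(b).

(a) *Every $E_\varepsilon$ is $\frac12$-thin. In particular, $\mathcal H^{1/2}(E)=0$.*

*Suppose in addition that* (H4) *holds, so that $\kappa$ is constant.*

(b) *Under* (N$_\alpha$), *every $E_\varepsilon$ is $\frac1{2+\alpha}$-thin. In particular, $\mathcal H^{1/3}(E)=0$ if $S$ has positive reach.*

(c) *Under* (N$_\alpha$), *if $\bar x$ is Hölder continuous of order $\frac1{1+\alpha}$, then $E=\emptyset$.*

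(d) *If $S$ is convex or the constraint is inactive, then $E=\emptyset$.*

Part (c) with $\alpha=0$ is the everywhere statement for Lipschitzian arcs in [10, Cor. 3.6].

**1.5. Theorem.** *Let $K$ be a nonempty subset of $[\bar a,\bar b]$. In each case below there is an autonomous problem* (P), *with finite, locally Lipschitzian $L$, and a minimizer on $[\bar a,\bar b]$ that has multipliers, all of which have $E=K$. Hypotheses* (H1)–(H3) *and* (H5) *hold, and the normal cones to $S$ are pointed.*

(a) *$K$ is a countable union of $\frac12$-thin sets. Here $n=1$, there is no state constraint, and* $(\mathrm{H4})_1$ *holds.*

(b) *$K$ is a countable union of $\frac13$-thin sets. Here $n=2$, $X=\{x:x_2\ge-x_1^2/2\}$, and $L$ depends on $v$ alone, so that* (H4) *and* (N$_1$) *hold.*

(c) *$K$ is a compact null set whose gaps satisfy $\sum|I|^{1/2}\log^2|I|<\infty$. Here $n=3$, $X$ is the epigraph of a Lipschitzian function, and $L$ depends on $v$ alone, so that* (H4) *holds.*

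**1.6. Remarks.**

(i) The two theorems together give exact descriptions. Under $(\mathrm{H4})_1$, the exceptional sets are precisely the countable unions of $\frac12$-thin sets. Under (H4) and (N$_1$), they are precisely the countable unions of $\frac13$-thin sets.

(ii) Consider the symmetric Cantor set whose $2^k$ intervals of generation $k$ have length $4^{-k}(k+1)^{-8}$. It satisfies 1.5(c) and has Hausdorff dimension $1/2$. Lengths $8^{-k}(k+1)^{-6}$ give a $\frac13$-thin set of dimension $1/3$. Thus both dimensions are attained under the original hypotheses of [10].

(iii) For constant $\kappa$ and general constraints, a logarithmic factor separates 1.4(a) from 1.5(c). We do not identify the exact class of sets in that case. Nor do we prove that the exponents in 1.4(b)–(c) are sharp for $0<\alpha<1$.

(iv) Bounding a singular set through the lengths of its gaps goes back to Leray's study of the Navier–Stokes equations [8], where the exponent $1/2$ also appears. Our constructions exploit the familiar discontinuities of closed convex functions on nonpolyhedral domains [7].

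## 2. Problems without State Constraints

When the constraint is inactive, $\mu=0$, and (H4) makes $g$ essentially bounded. Theorem 1.4(d) therefore removes the Lipschitz assumption on $\bar x$ from the normal conditions of [10, Thm. 1.4].

**2.1. Corollary.** *Assume* (H1)–(H5), *with the state constraint inactive. Then every multiplier is Lipschitzian and satisfies* (1.1) *for all $t\in[\bar a,\bar b]$.*

In particular, $h(\bar a)$ and $h(\bar b)$ in the transversality condition are true values of the Hamiltonian, even if the speed is infinite at the endpoints.

**2.2. Minimum-Time Problems.** Under the hypotheses of Corollary 2.1, let $L$ be the indicator of the graph of a multifunction $F$. Let $\pi$ be a nonzero pair satisfying 1.3(a)–(b). Then $p(t)\ne0$ *for every $t$*.

Indeed, $\partial L$ is a cone and $H$ is positively homogeneous in $p$, so (H4) improves to $|\dot\pi|\le\kappa(|p|+|h|)$. By Gronwall's lemma, $\pi$ never vanishes. If $p(t)=0$, Theorem 1.4(d) would give $h(t)=H(\bar z(t),0)=0$, a contradiction.

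**2.3. Problems in Standard Form.** In all our examples, $L$ and $X$ are independent of $t$. The function $l$ is the indicator of the conditions
$$a=\bar a,\qquad x(a)=\bar x(\bar a),\qquad x(b)=\bar x(\bar b),$$
so that $b$ is free. We call this *standard form*.

For such a problem, 1.3(a) gives $dh=0$ and 1.3(c) gives $h(\bar b)=0$. Thus every multiplier satisfies
$$h\equiv0,\qquad H(\bar z(t),p(t))=0,\qquad\langle p(t),\dot{\bar x}(t)\rangle=\bar L(t)\quad\text{a.e.}\tag{2.1}$$

Conversely, let $p$ have bounded variation, with $dp$ directed along normals to $X$ at $\bar x(t)$. Suppose that for almost every $t$,
$$L(x,v)\ge\langle p(t),v\rangle\quad\forall(x,v),\qquad\text{with equality at }(\bar x(t),\dot{\bar x}(t)).\tag{2.2}$$
Then $(0,p)$ is a multiplier, with $g=0$.

Our integrands are locally Lipschitzian, so any singular pair vanishes on $(\bar a,\bar b)$.

**2.4. An Arc Adapted to a Thin Set.** Let $N\in\{2,3\}$ and $\gamma=1/N$. Let $K=\bigcup_kK_k$, where each $K_k\subset[\bar a,\bar b]$ is nonempty and $\gamma$-thin. Choose positive numbers $c_k\to0$ so small that
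$$\dot\xi(t)=\sum_kc_k\operatorname{dist}(t,K_k)^{\gamma-1}$$
is integrable on $[\bar a,\bar b]$, and let $\xi$ be a primitive. Put
$$\Delta_0(s)=\max\{c_k^N:s\in K_k\}\ \text{ for }s\in K,\qquad\Delta_0(s)=0\ \text{ otherwise}.$$
This function is upper semicontinuous, and is positive exactly on $K$.

For $s\in K_k$ we have $\dot\xi(t)\ge c_k|t-s|^{\gamma-1}$, and hence $|\xi(t)-\xi(s)|\ge c_k|t-s|^\gamma$. Consequently, for almost every $t$,
$$\dot\xi(t)\,|\xi(t)-\xi(s)|^{N-1}\ge\Delta_0(s)\qquad\forall s\in[\bar a,\bar b].\tag{2.3}$$

*Proof of Theorem* 1.5(a). Take $N=2$ and $\bar x=\xi$, and consider the problem in standard form with
$$L(x,v)=\max_{s\in[\bar a,\bar b]}\big(\Delta_0(s)-|x-\xi(s)|\,v\big)_+ .$$
This integrand is locally Lipschitzian and convex in $v$. It satisfies $|L(x,v)-L(x',v)|\le|v|\,|x-x'|$, so $(\mathrm{H4})_1$ holds with $\delta=1$ and $\kappa=2(1+\dot\xi)$.

By (2.3), $\bar L=0$ a.e. Since $L\ge0$, the arc is optimal and $p=0$ satisfies (2.2). Since $\dot\xi>0$, condition (2.1) forces $p=0$ a.e. for every multiplier. Therefore
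$$\Delta(t)=\inf_vL(\xi(t),v).$$
The choice $s=t$ shows that this infimum is at least $\Delta_0(t)$. Letting $v\to+\infty$ and using upper semicontinuity gives the reverse inequality. Thus $\Delta=\Delta_0$. ∎

## 3. Problems with State Constraints

Under (H4), only a nonconvex constraint can create exceptional times. If its boundary is smooth, it creates them for a very simple integrand.

**3.1. Theorem.** *Let $X\subset\mathbb R^n$ be a connected closed domain of class $C^1$, independent of $t$.*

(a) *If $X$ is convex, then $E=\emptyset$ for every multiplier in every problem satisfying* (H1)–(H5).

(b) *If $X$ is not convex, there is a unit vector $e$ for which a problem in standard form with*
$$L(v)=\max\{|v|,\ \langle e,v\rangle+1\}$$
*has a minimizer with multipliers, all of which have $E\ne\emptyset$.*

*Proof.* Part (a) follows from Theorem 1.4(d).

For (b), note that $X$ is the closure of its interior. Hence two of its interior points are not joined by a segment in $X$. Let $y\colon[0,\ell]\to X$ be a shortest path between them, parametrized by arclength. It minimizes $\int_0^\ell\frac12|y'|^2$ with these endpoints.

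Apply [10, Thm. 3.1] to this auxiliary problem. A singular pair would vanish almost everywhere and have no jumps at the endpoints, where the constraint is inactive. The normal conditions therefore hold. They say that $y'$ has bounded variation, with $dy'=\nu\,d\mu$ and $\nu$ the outward unit normal.

At a contact point, feasibility gives
$$\langle\nu,y'(s^+)\rangle\le0\le\langle\nu,y'(s^-)\rangle,$$
so $\mu$ has no atoms. Thus $y'$ is continuous. It is not constant, so its range is uncountable. Choose $e$ in this range such that $\{s:y'(s)=e\}$ is null.

Define
$$t(s)=\int_0^s\big(1-\langle e,y'\rangle\big),\qquad\bar x(t(s))=y(s).$$
Since $t'>0$ a.e., the arc $\bar x$ is absolutely continuous. It satisfies $|\dot{\bar x}|=\langle e,\dot{\bar x}\rangle+1$ a.e., so its cost equals its length. As $L\ge|\cdot|$, it is optimal. The function $p(t(s))=y'(s)$ satisfies (2.2) and yields a multiplier.

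For any multiplier, (2.1) gives $|p|\le1$ and $\langle p,\dot{\bar x}\rangle=|\dot{\bar x}|$. Hence $p(t(s))=y'(s)$ a.e. Finally $H(e)\le-1$, so $\Delta(t(s))\ge1$ wherever $y'(s)=e$. ∎

To prescribe the whole exceptional set, we use the following data.

- An absolutely continuous function $\xi$ on $[\bar a,\bar b]$ with $\dot\xi>0$ a.e., and a function $\varphi\in C^1(\mathbb R)$. We put $w(t)=\varphi'(\xi(t))$.
- A compact interval $W$ containing the range of $w$ in its interior, and a strictly convex function $\Phi\in C^1(W)$.
- An upper semicontinuous function $\psi\colon W\to[0,\infty)$.

For $u,u'\in W$ and $v\in\mathbb R^2$, set
$$P(u)=\big(\Phi(u)-u\Phi'(u),\ \Phi'(u)\big),\qquad D(u,u')=\Phi(u)-\langle P(u'),(1,u)\rangle,$$
$$L_2(v)=\max_{u\in W}\{\langle P(u),v\rangle+\psi(u)\}.$$
Then $D(u,u')\ge0$, with equality only for $u=u'$. The function $L_2$ is convex and globally Lipschitzian.

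**3.2. Proposition.** *Suppose that $t\mapsto\Phi'(w(t))$ has finite total variation $R$, and that for almost every $t$,*
$$\dot\xi(t)\,D(w(t),u)\ge\psi(u)\qquad\forall u\in W.\tag{3.1}$$
*Consider the following problems in standard form.*

(i) *If $\varphi$ is concave: $L=L_2$, $X=\{x_2\ge\varphi(x_1)\}$ and $\bar x=(\xi,\varphi(\xi))$.*

(ii) *For any $\varphi$: $L=L_2(v_1,v_2)+R|v_3|$, $X=\{x_3\ge|x_2-\varphi(x_1)|\}$ and $\bar x=(\xi,\varphi(\xi),0)$.*

*In each case $\bar x$ is optimal and has multipliers, and every multiplier has $\Delta(t)=\psi(w(t))$ for all $t$.*

*Proof.* For $\lambda>0$ and $u\in W$,
$$L_2(\lambda(1,u))=\lambda\Phi(u)+\max_{u'\in W}\{\psi(u')-\lambda D(u,u')\}.\tag{3.2}$$
The last maximum is nonnegative, and it tends to $\psi(u)$ as $\lambda\to\infty$. Also $L_2\ge\langle P(u),\cdot\rangle+\psi(u)$. The conjugate $H_2$ of $L_2$ therefore satisfies
$$H_2(P(u))=-\psi(u).\tag{3.3}$$
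By (3.1) and (3.2), $\bar L=\dot\xi\,\Phi(w)$ a.e. The cost of $\bar x$ is thus the integral of $\Phi\circ\varphi'$ over $[\xi(\bar a),\xi(\bar b)]$.

*Optimality.* Let $x$ be admissible on $[\bar a,b]$, and take a partition $\xi(\bar a)=\xi_0<\dots<\xi_k=\xi(\bar b)$. Put $t_0=\bar a$ and $t_k=b$. For $0<i<k$, let $t_i$ be the first time at which $x_1=\xi_i$. Write $\omega_i=x_2(t_i)-\varphi(\xi_i)$, so that $\omega_0=\omega_k=0$.

By the mean value theorem, the slope $w_i$ of the chord of $\varphi$ over $[\xi_{i-1},\xi_i]$ is a value of $\varphi'$ on that interval. Use $L_2\ge\langle P(w_i),\cdot\rangle$ on $[t_{i-1},t_i]$ and sum by parts:
$$\int_{\bar a}^bL_2(\dot x_1,\dot x_2)\,dt\ \ge\ \sum_{i=1}^k\Phi(w_i)(\xi_i-\xi_{i-1})+\sum_{i=1}^{k-1}\omega_i\big[\Phi'(w_i)-\Phi'(w_{i+1})\big].$$
In case (i), the last sum is nonnegative. In case (ii), it is at least $-R\max x_3\ge-R\int|\dot x_3|$. The first sum on the right is a Riemann sum for the cost of $\bar x$, so refining the partition proves optimality.

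*Existence of a multiplier.* Put $(p_1,p_2)=P(w)$. Then $p_1=-\Phi^*(p_2)$, and the chain rule for continuous functions of bounded variation gives $dp_1=-w\,dp_2$.

In case (i), $dp=(w,-1)\,|dp_2|$, which is directed along the outward normal. In case (ii), let $-p_3(t)$ be the variation of $p_2$ on $[\bar a,t]$. Then $|p_3|\le R$, and $dp$ is directed along the normals $(\mp w,\pm1,-1)$. In both cases (2.2) holds.

*The defect.* Take any multiplier. At almost every $t$, (2.1) shows that $H_2(p_1,p_2)$ is finite and that $p_1+p_2w(t)=\Phi(w(t))$. Finiteness and (3.2) imply $p_1+p_2u\le\Phi(u)$ for all $u\in W$. Since $w(t)$ is interior to $W$, it follows that $(p_1,p_2)=P(w(t))$. In case (ii) we also have $|p_3|\le R$, and then $H=H_2$. These relations pass to one-sided limits, so (3.3) gives $\Delta(t)=\psi(w(t))$. ∎

*Proof of Theorem* 1.5(b). Take $\xi$ and $\Delta_0$ from 2.4 with $N=3$. Let $\varphi(s)=-s^2/2$ and $\Phi(u)=u^2$. Then $w=-\xi$ and $D(u,u')=(u-u')^2$.

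Define $\psi(-\xi(s))=\Delta_0(s)$, and let $\psi=0$ elsewhere on $W$. Condition (3.1) is then (2.3), and $\Phi'(w)$ is monotone. Proposition 3.2(i) gives $\Delta=\Delta_0$. ∎

*Proof of Theorem* 1.5(c). Take $W=[-\frac12,\frac12]$ and $\Phi(u)=e^{-1/|u|}$, with $\Phi(0)=0$. This function is $C^1$ and strictly convex on $W$. Let $\psi(0)=1$ and $\psi=0$ elsewhere.

Put $q(t)=c_0\operatorname{dist}(t,K)^{1/2}$, with $c_0>0$ so small that $q<e^{-2}$ on $[\bar a,\bar b]$. Define
$$\dot\xi=1/q,\qquad w=1/\log(1/q),$$
with $w=0$ on $K$. Since $K$ is $\frac12$-thin, $\dot\xi$ is integrable. Since $w$ is continuous, there is a Lipschitzian $C^1$ function $\varphi$ with $\varphi'(\xi(t))=w(t)$.

We have $D(w,0)=\Phi(w)=q$, which gives (3.1). The function $\Phi'(w)=q\log^2q$ vanishes on $K$, and it rises and falls once in each gap. Its total variation is therefore finite, by the assumption on the gaps. Proposition 3.2(ii) shows that $\Delta=1$ on $K$ and $\Delta=0$ elsewhere. ∎

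**3.3. The Hölder Threshold.** The order $1/2$ in Theorem 1.4(c) cannot be lowered when $\alpha=1$. For $k>1$, apply Proposition 3.2(i) on $[-1,1]$ with
$$\varphi(s)=-s^2/2,\qquad\Phi(u)=|u|^k,\qquad\xi(t)=\operatorname{sgn}(t)\,|(k+1)t|^{1/(k+1)}.$$
Again let $\psi(0)=1$ and $\psi=0$ elsewhere. Condition (3.1) holds because $\dot\xi\,|\xi|^k=1$. Thus $E=\{0\}$, although $\bar x$ is Hölder continuous of order $1/(k+1)$. This order approaches $1/2$ as $k\downarrow1$.

## 4. Proof of the Main Result

The hypotheses of Theorem 1.4 are in force throughout this section. The idea is to carry the velocity used at a nearby time $t$ to the point $\bar z(s)$, and to test $H$ there with it. Because that velocity may be arbitrarily large, we work with the homogeneous integrand of the Erdmann transform, as in [10, Sec. 5].

Fix $M\ge1$ with $|\pi(t)|\le M$ for all $t$. By $(\mathrm{H4})_1$ and 1.3(a)–(b),
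$$|g(t)|\le3M\kappa(t)\quad\text{a.e.}\tag{4.1}$$
Set
$$r=\min\Big\{\frac14,\frac\delta{4M}\Big\},\qquad\eta=\min\Big\{\frac\rho2,\frac{r^2}{112M}\Big\}.$$

**Transport of Velocities.** The next lemma belongs to the family of results that derive Aubin continuity from subgradient bounds [2, 9, 11]. Its constants must not depend on the size of $\dot{\bar x}(t)$. Also, (H4) gives no information where $L$ is far *below* $\bar L(t)$. We deal with the latter point by following two regularizations at once.

**4.1. Lemma.** *For almost every $t$, the following holds. Suppose $\kappa(t)|z'-\bar z(t)|\le\eta$, and let $\pi'=(-h',p')$ satisfy $\Delta':=h'-H(z',p')\ge0$. Then*
$$\tfrac34\Delta'\le\langle\pi(t)-\pi',\dot{\bar z}(t)\rangle+\tfrac14|\pi(t)-\pi'|+7M\kappa(t)\,|z'-\bar z(t)|.\tag{4.2}$$

*Proof.* Fix a time $t$ at which $(\mathrm{H4})_1$ and 1.3(b) hold. Abbreviate $\kappa=\kappa(t)$, $\pi=\pi(t)$, $\bar L=\bar L(t)$ and $\bar y=\dot{\bar z}(t)=(1,\bar v)$. Then $\langle\pi,\bar y\rangle=\bar L$.

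Let $Y$ be the closed ball of radius $r$ about $\bar y$. Write its points as $y=(\theta,\theta v)$, so that $\frac34\le\theta\le\frac54$. For $|z-\bar z(t)|<\rho$, define
$$f(z,y)=\theta L(z,v)-\langle\pi,y\rangle,\qquad m_j(z)=\min_{y\in Y}\{f(z,y)+j|y-\bar y|^2\}\quad(j=1,2).$$
The function $f$ is lower semicontinuous and convex in $y$. By 1.3(b), $f(\bar z(t),\cdot)\ge0=f(\bar z(t),\bar y)$. Hence both $m_j$ vanish at $\bar z(t)$.

Each $m_j$ is lower semicontinuous, since $Y$ is compact. It is continuous at any $z$ for which $f(z,\cdot)$ is finite somewhere in $\operatorname{int}Y$. Indeed, by convexity the minimum then equals the infimum over $\operatorname{int}Y$, and (H3) gives upper semicontinuity.

*Step 1: locating the minimizers.* Let
$$G=\{z:|z-\bar z(t)|<\rho,\ |m_1(z)|<r^2/8,\ |m_2(z)|<r^2/8\}.$$
For $z\in G$, let $y_j$ attain $m_j(z)$. Strong convexity of the function minimized in $m_1$ gives
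$$m_2(z)-|y_2-\bar y|^2=f(z,y_2)+|y_2-\bar y|^2\ge m_1(z)+|y_2-y_1|^2.$$
Since $m_2(z)-m_1(z)<r^2/4$, it follows that
$$|y_2-\bar y|<r/2,\qquad|y_1-\bar y|<r,\qquad|f(z,y_j)|<3r^2\le r.\tag{4.3}$$
In particular, both $m_j$ are continuous at points of $G$, so $G$ is open.

Write either minimizer as $y_j=(\theta,\theta v)$. We have
$$\theta\,[L(z,v)-\bar L]=f(z,y_j)+\langle\pi,y_j-\bar y\rangle+(1-\theta)\bar L.$$
Therefore (4.3) implies
$$|v-\bar v|\le\tfrac43r(1+|\bar v|),\qquad|L(z,v)-\bar L|\le\tfrac43r(1+M+|\bar L|).$$
By the choice of $r$, the subgradient bound in $(\mathrm{H4})_1$ applies at $(z,v)$.

*Step 2: a Lipschitz bound on $G$.* Let $\zeta$ be a proximal subgradient of $m_j$ at $z\in G$, and put $q=-2j(y_j-\bar y)$. Then $|q|\le4r\le1$. Since $y_j\in\operatorname{int}Y$, the pair $(\zeta,q)$ is a proximal subgradient of $f$ at $(z,y_j)$.

Write $\pi+q=(-\tilde h,\tilde p)$. Holding $\theta$ fixed in the proximal inequality shows that $(\zeta/\theta,\tilde p)$ is a proximal subgradient of $L$ at $(z,v)$. Holding $(z,v)$ fixed and varying $\theta$ gives
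$$\tilde h=\langle\tilde p,v\rangle-L(z,v).$$
By convexity in $v$, the right side equals $H(z,\tilde p)$. As $|\tilde h|,|\tilde p|\le2M$, we obtain
$$|\zeta|\le\tfrac54\kappa(1+4M)\le7M\kappa.$$
By the criterion in 1.1, both $m_j$ are locally Lipschitzian on $G$ with rank $7M\kappa$.

*Step 3: continuation.* We claim that the segment from $\bar z(t)$ to $z'$ lies in $G$. If not, let $z^*$ be its first point outside $G$. Before $z^*$, Step 2 gives
$$|m_j|\le7M\eta\le r^2/16.$$
By (4.3) and lower semicontinuity, $f(z^*,\cdot)$ is finite at some point within $r/2$ of $\bar y$. Both $m_j$ are then continuous at $z^*$. This forces $z^*\in G$, a contradiction.

Consequently some $y=(\theta,\theta v)\in Y$ satisfies
$$f(z',y)\le m_1(z')\le7M\kappa\,|z'-\bar z(t)|.$$
The definition of $H$ gives $\theta L(z',v)\ge\langle\pi',y\rangle+\theta\Delta'$. Hence
$$\theta\Delta'\le f(z',y)+\langle\pi-\pi',y\rangle.$$
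Since $\theta\ge\frac34$ and $|y-\bar y|\le\frac14$, this proves (4.2). ∎

**Proof of Theorem 1.4.** Let $\lambda=|\dot{\bar z}|\,dt$ be arclength measure on the graph. It is finite and dominates Lebesgue measure.

For $\bar a\le s<T\le\bar b$, we apply Lemma 4.1 with $z'=\bar z(s)$ and one of the two choices
$$\pi'=\pi(s^+),\quad J=(s,T),\qquad\text{or}\qquad\pi'=\pi(s^-),\quad J=[s,T).$$
The second choice requires $s>\bar a$. The quantity $\Delta'$ is $\Delta^+(s)$ or $\Delta^-(s)$, respectively. In either case, $\pi(t)-\pi'=d\pi(J\cap(-\infty,t))$ for almost every $t\in J$.

*Proof of* (a). Put $C=\max\{7M,1/\eta\}$. For almost every $t\in J$,
$$\tfrac34\min\{\Delta',1\}\le2|\pi(t)-\pi'|\,|\dot{\bar z}(t)|+C\kappa(t)\,|\bar z(t)-\bar z(s)|.$$
This follows from (4.2) when $\kappa(t)|\bar z(t)-\bar z(s)|\le\eta$. Otherwise its last term exceeds $1$.

Introduce the finite measure $m=2|d\pi|+C\kappa\,dt+\lambda$. Integration over $J$ yields
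$$\tfrac34\min\{\Delta',1\}\,(T-s)\le m(J)^2.\tag{4.4}$$

It suffices to treat $0<\varepsilon\le1$. If $(s,T)$ is a gap of $E_\varepsilon$, one of the two choices has $\Delta'\ge\varepsilon$. By (4.4),
$$(T-s)^{1/2}\le2\varepsilon^{-1/2}\,m([s,T)).$$
The intervals $[s,T)$ belonging to different gaps are disjoint. Summation proves that $E_\varepsilon$ is $\frac12$-thin. Since $E=\bigcup_kE_{1/k}$, we get $\mathcal H^{1/2}(E)=0$.

*The estimate for constant rank.* Now let $\kappa$ be constant, and suppose $\kappa\lambda(J)\le\eta$. Then (4.2) holds for almost all $t\in J$, and we can integrate it without taking the absolute value of its first term. Fubini's theorem gives
$$\int_s^T\langle\pi(t)-\pi',\dot{\bar z}(t)\rangle\,dt=\int_J\langle\bar z(T)-\bar z(t),d\pi(t)\rangle.\tag{4.5}$$

Substitute $d\pi=g\,dt+\nu\,d\mu$. By (4.1), the contribution of $g$ is at most $3M\kappa(T-s)\lambda(J)$. Also
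$$|\pi(t)-\pi'|\le3M\kappa\lambda(J)+\mu(J),\qquad|\bar z(t)-\bar z(s)|\le\lambda(J).$$
Applying (N$_\alpha$) to the contribution of $\nu$, we arrive at
$$\tfrac34\Delta'\le\frac c{|T-s|}\int_J|\bar z(T)-\bar z(t)|^{1+\alpha}\,d\mu(t)+11M\kappa\lambda(J)+\mu(J).\tag{4.6}$$

The same inequality holds for $T<s$, with $J=(T,s)$ and $\pi'=\pi(s^-)$. In that case (4.5) remains true with its left side integrated over $(T,s)$, and the other estimates are unchanged.

*Proof of* (b). Consider the gaps $(s,T)$ of $E_\varepsilon$, choosing $\pi'$ as in the proof of (a). The corresponding intervals $J$ are disjoint. Hence all but finitely many satisfy both $\kappa\lambda(J)\le\eta$ and $11M\kappa\lambda(J)+\mu(J)\le\varepsilon/4$. For these, (4.6) gives
$$\tfrac\varepsilon2\,(T-s)\le c\,\mu(J)\lambda(J)^{1+\alpha}\le c\,[(\mu+\lambda)(J)]^{2+\alpha}.$$
Take the power $1/(2+\alpha)$ and sum over the gaps.

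*Proof of* (c) *and* (d). Fix $s$, and let $T\to s$ from either side, taking $J$ to be the open interval between them. Then $\lambda(J)\to0$ and $\mu(J)\to0$.

In case (d) we may take $c=0$, so the first term on the right of (4.6) is absent. In case (c), Hölder continuity gives $|\bar z(T)-\bar z(t)|^{1+\alpha}\le C'|T-s|$ on $J$ for some constant $C'$, so that term is at most $cC'\mu(J)$. In both cases the right side of (4.6) tends to zero. Thus both one-sided defects vanish wherever they are defined, and $E=\emptyset$. ∎
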